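# The Best Response to the Likelihood Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed lossy compression of finite-alphabet memoryless sources is considered when every encoder but one is a likelihood encoder with its own i.i.d. codebook. The remaining encoder and the decoder are arbitrary and are designed after the codebooks have been drawn. It is shown that, under the excess-distortion criterion and up to closure, the attainable rates form exactly the Berger-Tung region without time-sharing, with an exponential strong converse. The proof rests on a soft-covering lemma that holds simultaneously for all other encoders. The same lemma shows that the message of a rate-$R$ likelihood encoder has the same value as the output $U^n$ of the memoryless test channel in every decision problem with $e^{nr}$ actions, provided $r<R-I(X;U)$. This threshold is sharp if $R<H(U)$ and the channel from $U$ to $X$ has distinct rows. For two encoders, the converse is extended to every rule that selects a typical codeword, provided that the codebook rate is close to its minimum and a conditional mutual information is positive.

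## I. Introduction

The Berger-Tung region [2], [3] is the classical inner bound for distributed lossy compression. It is tight in some special cases, such as [4] and [5], but encoders with matching algebraic structure [6] or a shared quantizer [7] can do better.

Song, Cuff and Poor [1] derived the bound with the likelihood encoder, which selects a word from a random codebook with probability proportional to its likelihood. Their main step is to average over the first codebook, after which the first message acts as memoryless side information for the second source. This is legitimate because their second code is drawn independently of the first. An actual codebook, however, is fixed and public. The second encoder can compute the short list of codewords that the first may have chosen, and its code can be designed around these lists.

We ask how much this is worth. *What is the best response to a likelihood encoder whose codebook is known?*

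For finite alphabets, we show that the best response to a typical i.i.d. codebook is another likelihood encoder, drawn without looking at the first. Theorem 2 gives a single-letter region for the best response to any number of likelihood encoders, with or without binning. Its converse is exponentially strong, and its direct part holds outside finitely many hyperplanes of binning rates. The union of these regions is, up to closure, the Berger-Tung region without time-sharing. Thus one cannot leave that region by redesigning the decoder and a single encoder, whereas redesigning two encoders can suffice [6].

The closest result that we know is that of Bandemer, El Gamal and Kim [8] for interference networks. They optimize the decoders and obtain, as we do, a union over decoded subsets, but all of their encoders are random. Shirani and Pradhan [9] bound the correlation between two quantizers that both come from single-letter ensembles. Wu and Xie [10] show that knowing a random codebook of rate above the mutual information does not help in compressing the channel output losslessly. Kipnis, Rini and Goldsmith [11] compare compressed data with the test-channel output for Lipschitz estimators, without a second encoder. Here one lossy encoder is unrestricted and depends on the other codebooks.

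The soft-covering lemma [12] and its high-probability version [13] control only the distribution of the source. We need to control the decoder's optimal decision for each codeword, jointly with every partition of the source space. Lemma 4 does this, in the spirit of the transference principles for sparse random sets [14]. Its proof combines Maurey's empirical method [15] with chaining, as in [16]. We also borrow a moment argument from [17] and the change of measure of Tyagi and Watanabe [18], which builds on Oohama's work on the Wyner-Ziv strong converse [19].

Section II develops the tools. Section III compares a single likelihood encoder with its test channel, and Section IV determines the best response. Section V treats other encoding rules, and Section VI concludes.

## II. Preliminaries

### A. Notation

Alphabets are finite, logarithms are natural, and $[N]=\{1,\dots,N\}$. We write $\bar P$ for a single-letter distribution and for its i.i.d. extension, and we discard symbols of zero marginal probability. The letters $x,z,u$ denote sequences of length $n$. The likelihood ratio is $\Lambda(x,u)=\bar P(x|u)/\bar P(x)$.

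A tuple of sequences is *typical* if its joint type is within $n^{-1/4}$ of $\bar P$ in total variation. A quantity is *exponentially small* if it is at most $e^{-cn}$ for some $c>0$ and all large $n$. The method of types and the support lemma are used as in [20].

Let $s(\Omega,y)\in[0,1]$ be the score of an action $y$ in a random state $\Omega$. The *value* of an observation $O$ is
$$\operatorname{Val}(O)=\max_g\mathbb E\,s(\Omega,g(O)).$$
If the law of $(\Omega,O)$ changes by $\epsilon$ in total variation, the value changes by at most $\epsilon$.

### B. The Likelihood Encoder

Fix $\bar P_{XU}$, a rate $R>0$ and a virtual rate $R'\ge0$. Put $N=\lceil e^{nR}\rceil$ and $N'=\lceil e^{nR'}\rceil$. The codebook $\mathcal C$ consists of independent words $U^n(m,m')\sim\bar P_{U^n}$, with $m\in[N]$ and $m'\in[N']$. Its $m$th *bin* is $B_m=(U^n(m,m'))_{m'}$.

Given $x$, the encoder draws $(M,M')$ with probability proportional to $\Lambda(x,U^n(m,m'))$, or uniformly if all these weights vanish. Its randomness is private, and it transmits only $M$.

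Let $\mathbf P$ be the induced distribution. Under the *idealized* distribution $\mathbf Q$ of [1], the pair $(M,M')$ is uniform and $X^n$ is the output of $\bar P_{X|U}$ with input $U^n(M,M')$:
$$\mathbf Q(x,m,m')=\frac{\bar P(x)\,\Lambda(x,U^n(m,m'))}{NN'}.\tag{1}$$

**Lemma 1** (Soft covering [12]; see also [1, Sec. VI]). *If $R+R'>I(X;U)$, then $\mathbb E_{\mathcal C}\|\mathbf P-\mathbf Q\|_{TV}=\mathbb E_{\mathcal C}\|\bar P_{X^n}-\mathbf Q_{X^n}\|_{TV}$ is exponentially small.*

We will compare $M$ with a *fresh bin* $B^*$, which involves no codebook. To form it, pass $X^n$ through $\bar P_{U|X}$ and insert the output $U^n$ at a uniform position among $N'-1$ independent draws from $\bar P_{U^n}$. If $\mu$ denotes the law of $B_1$, then the source, the fresh bin and the position have joint law
$$\bar P(x)\,\mu(b)\,\Lambda(x,b_{m'})/N'.\tag{2}$$
This is also the codebook average of the law of $(X^n,B_M,M')$ under $\mathbf Q$. When $R'=0$, the fresh bin is simply $U^n$.

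### C. Two Maximal Inequalities

**Lemma 2.** *For each $y$ in a finite set $\mathcal Y$, let*
$$\Sigma_y=\sum_{m\in[N_1]\times\cdots\times[N_l]}\xi_y(W_{1,m_1},\dots,W_{l,m_l}),\qquad \xi_y\ge0,$$
*where the $W_{i,m}$ are independent and their laws depend only on $i$. The array and its dimensions may vary with $y$. Suppose that $\mathbb E\Sigma_y\le\alpha$ and that, for every nonempty $S\subseteq[l]$,*
$$\Big(\prod_{i\notin S}N_i\Big)\,\mathbb E\big[\xi_y(W_{1,1},\dots,W_{l,1})\,\big|\,W_{i,1},\,i\in S\big]\le\beta .$$
*Then $\mathbb E\max_y\Sigma_y\le3\alpha+3\beta(1+\ln|\mathcal Y|)^l$.*

For $l=1$, the second hypothesis says that $\xi_y\le\beta$.

*Proof.* Let $p=\lfloor1+\ln|\mathcal Y|\rfloor$ and $k<p$. Expand $\Sigma_y^k$ and condition on the variables that occur in one of its products. This reveals at most $k$ variables in each row of the array.

Group the terms of $\Sigma_y$ by the set $S$ of rows in which they use a revealed variable. The group $S=\emptyset$ has conditional mean at most $\alpha$, and every other group has conditional mean at most $k^{|S|}\beta$. Hence $\mathbb E\Sigma_y^{k+1}\le(\alpha+p^l\beta)\,\mathbb E\Sigma_y^k$, and
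$$\mathbb E\max_y\Sigma_y\le\Big(\sum_y\mathbb E\Sigma_y^p\Big)^{1/p}\le e\,(\alpha+p^l\beta).\qquad\blacksquare$$

**Lemma 3.** *Let $B_1,\dots,B_N$ be i.i.d. on a finite set $\mathcal B$, and let $v:\mathcal A\times\mathcal B\times\mathcal Y\to[0,\infty)$ with $\mathcal A,\mathcal Y$ finite. For a distribution $a$ on $\mathcal A$, put*
$$F_a(b)=\max_y\sum_\omega a(\omega)v(\omega,b,y).$$
*Let $\sigma^2=\max_\omega\sum_m\max_yv(\omega,B_m,y)^2$, $\ell_{\mathcal A}=\ln(2|\mathcal A|)$ and $\ell_{\mathcal Y}=\ln(2|\mathcal Y|)$. Then*
$$\mathbb E\sup_a\Big|\frac1N\sum_mF_a(B_m)-\mathbb EF_a(B_1)\Big|\le60\,(2+\log_2N)\sqrt{\ell_{\mathcal A}\ell_{\mathcal Y}}\;\frac{\mathbb E\sigma}{N}.$$

*Proof.* Let $\varepsilon$ be a vector of independent uniform signs. If $\|t\|_2\le\lambda$, then $\mathbb E\exp(\langle\varepsilon,t\rangle^2/4\lambda^2)\le\sqrt2$. By Jensen's inequality, any $K$ such vectors satisfy
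$$\mathbb E\max_{i\le K}\langle\varepsilon,t_i\rangle^2\le4\lambda^2\ln(2K).\tag{3}$$
By symmetrization, the quantity to be bounded is at most $\frac2N\mathbb E\sup_a|\langle\varepsilon,F_a\rangle|$, where $F_a$ now denotes the vector $(F_a(B_m))_m$. Fix $B_1,\dots,B_N$.

Let $\hat a$ be the empirical distribution of $k$ independent draws from $a$. Then
$$|F_{\hat a}(b)-F_a(b)|\le\max_y\Big|\sum_\omega(\hat a-a)(\omega)\,v(\omega,b,y)\Big|.$$
Symmetrizing over the $k$ draws and applying (3) gives
$$\mathbb E\,(F_{\hat a}(b)-F_a(b))^2\le\frac{16\ell_{\mathcal Y}}k\sum_\omega a(\omega)\max_yv(\omega,b,y)^2.$$
Sum this over $b=B_1,\dots,B_N$. It follows that for each $i\ge0$ there is an empirical distribution $a_i$ of $2^i$ points with
$$\|F_{a_i}-F_a\|_2\le4\sigma\sqrt{\ell_{\mathcal Y}}\,2^{-i/2}.$$
With $q=\lceil\log_2N\rceil$, write
$$F_a=F_{a_0}+\sum_{i=1}^q(F_{a_i}-F_{a_{i-1}})+(F_a-F_{a_q}).$$

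As $a$ varies, the $i$th increment takes at most $|\mathcal A|^{2^{i+1}}$ values, each of norm at most $10\sigma\sqrt{\ell_{\mathcal Y}}\,2^{-i/2}$. By (3), it contributes at most $29\sigma\sqrt{\ell_{\mathcal A}\ell_{\mathcal Y}}$ to $\mathbb E\sup_a|\langle\varepsilon,F_a\rangle|$. The first term takes at most $|\mathcal A|$ values of norm at most $\sigma$, so it contributes at most $2\sigma\sqrt{\ell_{\mathcal A}}$. The last term contributes at most $4\sigma\sqrt{\ell_{\mathcal Y}}$ by the Cauchy-Schwarz inequality. The total is at most $29(q+1)\sigma\sqrt{\ell_{\mathcal A}\ell_{\mathcal Y}}$. $\blacksquare$

The logarithmic dependence on $|\mathcal Y|$ matters, because our decoders have exponentially many actions. The general contraction inequality of [21] would cost a factor $\sqrt{|\mathcal Y|}$.

### D. Uniform Soft-Covering Lemma

In this subsection the source is called $Z$. A *helper* is a channel $f$ from $Z^n$ to a pair $(J,\theta)$. The message $J$ lies in an arbitrary finite set and is given to the decoder. The variable $\theta\in\Theta_n$ affects only the score.

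**Lemma 4.** *Fix $\bar P_{ZU}$, $G>0$ and $r\ge0$, and suppose that*
$$R\ge r+G,\qquad R+R'\ge I(Z;U)+r+G.$$
*Let $s(z,\theta,u,y)\in[0,1]$, $y\in\mathcal Y_n$, be a score that does not depend on the codebook, with $\ln|\mathcal Y_n|=O(n)$ and $\ln|\Theta_n|=O(e^{nr})$. Define*
$$\begin{aligned}\operatorname{Val}_{\mathbf Q}(f)&=\max_g\mathbb E_{\mathbf Q}\,s\big(Z^n,\theta,U^n(M,M'),g(M,J)\big),\\ \operatorname{Val}_*(f)&=\max_g\mathbb E\,s\big(Z^n,\theta,U^n,g(B^*,J)\big).\end{aligned}$$
*Then, for all large $n$,*
$$\mathbb E_{\mathcal C}\sup_f\big|\operatorname{Val}_{\mathbf Q}(f)-\operatorname{Val}_*(f)\big|\le e^{-cn},$$
*where $c>0$ depends only on $\bar P_{ZU}$ and $G$.*

The supremum is inside the expectation, so the helper may depend on the codebook.

*Proof.* Let $\gamma=e^{n(I(Z;U)+G/2)}$ and $\Lambda_\gamma=\Lambda\mathbf 1\{\Lambda\le\gamma\}$. Multiply the score by $\mathbf 1\{\Lambda(z,u)\le\gamma\}$. For every $f$, this changes the two values by at most $\mathbf Q[\Lambda>\gamma]$ and $\bar P[\Lambda>\gamma]$, respectively. The second quantity is the mean of the first. By the Chernoff bound it is exponentially small, with an exponent depending only on $\bar P_{ZU}$ and $G$.

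Take $\mathcal A=\mathcal Z^n\times\Theta_n$ and
$$v\big((z,\theta),b,y\big)=\frac1{N'}\sum_{m'}\Lambda_\gamma(z,b_{m'})\,s(z,\theta,b_{m'},y).$$
Factor $\bar P(z)f(j,\theta|z)=p_j\,a_j(z,\theta)$, where $(p_j)$ and each $a_j$ are probability distributions. By (1) and (2), the two truncated values are
$$\sum_jp_j\,\frac1N\sum_mF_{a_j}(B_m)\qquad\text{and}\qquad\sum_jp_j\,\mathbb EF_{a_j}(B_1).$$
Their difference is bounded by the supremum in Lemma 3, however many messages the helper has.

It remains to bound $\sigma$. Put $w(z,b)=\frac1{N'}\sum_{m'}\Lambda_\gamma(z,b_{m'})$. Then $v\le w$, $\mathbb Ew(z,B_1)\le1$, and
$$\sigma^2\le\max_{z,m}w(z,B_m)\cdot\max_z\sum_mw(z,B_m).$$
By Lemma 2 with $l=1$, the two factors have means at most $3+O(n)\gamma/N'$ and $3N+O(n)\gamma/N'$. The rate conditions give $\max\{1,\gamma/N'\}\le Ne^{-n(r+G/2)}$. By the Cauchy-Schwarz inequality,
$$\mathbb E\sigma/N=O(\sqrt n)\,e^{-n(r+G/2)/2}.$$
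Since $\ell_{\mathcal A}=O(ne^{nr})$, while $\ell_{\mathcal Y}$ and $\log_2N$ are $O(n)$, Lemma 3 gives the bound $O(n^{5/2})e^{-nG/4}$. $\blacksquare$

## III. The Message as Side Information

### A. Problem Setup and Result

Take $R'=0$ and $R>I(X;U)$. A decision problem consists of

- a helper $f$, which is any channel from $X^n$ to a finite message $J$;
- a score $s:\mathcal X^n\times[K]\to[0,1]$.

The advantage of the likelihood encoder over the memoryless test channel is
$$\Delta(f,s)=\operatorname{Val}(M,J)-\operatorname{Val}(U^n,J),$$
where the first value is computed under $\mathbf P$ and the second under $\bar P$. Comparing observations through all problems with $K$ actions is the idea behind the $K$-deficiency of experiments [22].

**Theorem 1.**

*(a) If $\ln K=O(n)$ and $s$ does not depend on the codebook, then $\mathbb E_{\mathcal C}\sup_f|\Delta(f,s)|$ is exponentially small.*

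*(b) If $K=\lceil e^{nr}\rceil$ with $0\le r<R-I(X;U)$, then $\mathbb E_{\mathcal C}\sup_{f,s}|\Delta(f,s)|$ is exponentially small.*

*(c) Suppose that $R<H(U)$ and that the rows of $\bar P_{X|U}$ are distinct. If $K=\lceil e^{nr}\rceil$ with $r>R-I(X;U)$, then $\mathbb E_{\mathcal C}\sup_s\Delta(f,s)\to1$ for a constant helper $f$.*

### B. Proof of Theorem 1

Write $I=I(X;U)$. Part (a) follows from Lemma 1 and Lemma 4, with $r=0$ and $\Theta_n$ a single point.

For (b), take $\Theta_n=\{0,1\}^K$ and the single score $(\theta,y)\mapsto\theta_y$. Any score $s$ is realized by a helper that draws $\theta_y$ with mean $s(x,y)$, independently of $J$ given $x$. The supremum over scores is thus absorbed in the supremum over helpers, and Lemmas 1 and 4 apply with $G=R-I-r$.

For (c), the hypotheses imply $I>0$. Choose $\delta>0$ such that $\max\{R-r,0\}+2\delta<I$ and $R+\delta<H(U)$. For large $n$, split $[N]$ into $K$ groups, possibly empty, of size at most $e^{n(I-2\delta)}$. Let $s(x,y)$ indicate that $x$ is typical with some codeword of group $y$. Naming the group of $M$ gives $\mathbb E_{\mathcal C}\operatorname{Val}(M)\to1$, by Lemma 1.

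We show that $\mathbb E_{\mathcal C}\operatorname{Val}(U^n)\to0$. Fix a typical $u$, and let
$$p(\tilde u)=\bar P\big[(X^n,\tilde u)\text{ is typical}\,\big|\,U^n=u\big].$$
The conditional score of action $y$ is at most the sum of $p$ over the codewords of group $y$. For a random codeword, $p$ has mean at most $e^{-n(I-\delta)}$ when $n$ is large.

Call $\tilde u$ *near* if its empirical mutual information with $u$ exceeds $R+\delta$. The probability that some codeword is near is at most $N(n+1)^{|\mathcal U|^2}e^{-n(R+\delta)}$, which tends to zero.

There is a $\kappa>0$ such that, for large $n$, $p(\tilde u)\le e^{-n\kappa}$ whenever $u$ is typical and $\tilde u$ is not near. Otherwise, the method of types and compactness would give a law of $(X,U,\tilde U)$ satisfying
$$P_{XU}=P_{X\tilde U}=\bar P_{XU},\qquad\tilde U-U-X,\qquad I(U;\tilde U)\le R+\delta.$$
Under this law $I(X;U|\tilde U)=I(X;U)-I(X;\tilde U)=0$. Hence $U$ and $\tilde U$ almost surely index equal rows of $\bar P_{X|U}$, so $U=\tilde U$. This contradicts $R+\delta<H(U)$.

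Apply Lemma 2, with $l=1$, to the group sums of $p\cdot\mathbf 1\{\text{not near}\}$. Their expected maximum is at most $3e^{-n\delta}+3e^{-n\kappa}(1+\ln K)$, which tends to zero uniformly over typical $u$. Since $U^n$ is typical with probability tending to one, the claim follows. $\blacksquare$

*Remark 1.* Let $s$ indicate that a distortion constraint is met. By part (a), the optimal success probability with side information $M$ is exponentially close to that of the Wyner-Ziv problem [23] with side information $U^n$, for every size of the helper's message at once.

## IV. The Berger-Tung Problem

### A. Problem Setup and Result

The source $X=(X_0,X_1,\dots,X_L)$ is i.i.d., and Encoder $i$ observes $X_i^n$. Fix test channels, and let $\bar P=P_X\prod_{i=1}^L\bar P_{U_i|X_i}$. The system has the following components.

- Encoder $i\in[L]$ is a likelihood encoder with rates $R_i>0$ and $R_i'\ge0$, where $R_i+R_i'>I(X_i;U_i)$. The codebooks are independent, and $\mathcal C$ denotes all of them.
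- Encoder 0 is any map $f$ from $X_0^n$ to $J\in[\lceil e^{nR_0}\rceil]$, where $R_0\ge0$.
- The decoder is any map from $(J,M_1,\dots,M_L)$ to $Y^n$.

Let $d$ be a finite vector of distortion measures $\mathcal X\times\mathcal Y\to[0,d_{\max}]$, extended to sequences by averaging. Each may depend on all the sources, and vector inequalities are componentwise. The performance of the *best response* is
$$\pi_{\mathcal C}(R_0,D)=\max\ \mathbb P\big[d(X^n,Y^n)\le D\,\big|\,\mathcal C\big],$$
where the maximum is over Encoder 0 and the decoder. By linearity, randomizing them does not help.

For $S\subseteq[L]$, write $U_S=(U_i)_{i\in S}$ and $\rho(S)=\sum_{i\in S}\big(H(U_i)-R_i'\big)$.

**Definition 1.** For $T\subseteq[L]$, the region $\mathcal R_T$ consists of the pairs $(R_0,D)$ for which there are a finite $V$, with $V-X_0-(X,U_{[L]})$, and a function $\phi$ such that $\mathbb E\,d(X,\phi(U_T,V))\le D$ and, for every $S\subseteq T$,
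$$\rho(S)\ge H(U_S|U_{T\setminus S},V),\tag{4}$$
$$R_0+\rho(S)\ge H(U_S|U_{T\setminus S})+I(X_0;V|U_T).\tag{5}$$

The set $T$ lists the encoders whose codewords are decoded. The other messages are discarded.

**Theorem 2.**

*(a) If $(R_0,D)\notin\bigcup_T\mathcal R_T$, then $\mathbb E_{\mathcal C}\,\pi_{\mathcal C}(R_0,D)$ is exponentially small.*

*(b) Let $(R_0,D)\in\mathcal R_T$. Suppose that $\rho(S)\ne H(U_S|U_{T\setminus S},X_0)$ for every nonempty $S\subseteq\{i\in T:R_i'>0\}$. Then $\mathbb E_{\mathcal C}\,\pi_{\mathcal C}(R_0+\epsilon,D+\epsilon)\to1$ for every $\epsilon>0$. An independently drawn likelihood encoder suffices as Encoder 0.*

For $L=1$, the region $\mathcal R_\emptyset$ requires $R_0\ge I(X_0;V)$, while $\mathcal R_{\{1\}}$ requires
$$R_1'\le I(U_1;V),\qquad R_0\ge R_1'+I(X_0;V|U_1).$$

Call $(R_0,\dots,R_L,D)$ *attainable* if $\mathbb E_{\mathcal C}\,\pi_{\mathcal C}(R_0,D)\to1$ for some admissible test channels and virtual rates. The Berger-Tung region without time-sharing consists of the tuples for which some law $P_X\prod_{i=0}^LP_{U_i|X_i}$ and some $\phi$ satisfy $\mathbb E\,d(X,\phi(U_0,\dots,U_L))\le D$ and
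$$\sum_{i\in S}R_i\ge I(X_S;U_S|U_{S^c})=H(U_S|U_{S^c})-\sum_{i\in S}H(U_i|X_i)\tag{6}$$
for all $S\subseteq\{0,\dots,L\}$.

**Corollary 1.** *The attainable set and the Berger-Tung region without time-sharing have the same closure.*

*Proof.* An attainable tuple has $(R_0,D)\in\mathcal R_T$ for some $T$. Put $U_0=V$, and replace $U_i$ by a constant for $i\in[L]\setminus T$. For $i\in T$ we have $R_i+H(U_i|X_i)>\rho(\{i\})$. Therefore (4) gives (6) for sets that omit 0, and (5) gives (6) for sets that contain 0.

Conversely, assume (6). Give Encoder $i\in[L]$ the rate $R_i+\epsilon$ and the virtual rate $R_i'=\max\{0,I(X_i;U_i)-R_i-\epsilon/2\}$. Take $T=[L]$ and $V=U_0$. If all members of $S$ have positive virtual rate, then (6) gives (4) and (5), strictly when $S\ne\emptyset$. Adjoining an index with $R_i'=0$ raises the left sides by $H(U_i)$ and the right sides by no more. Thus $(R_0,D)\in\mathcal R_T$.

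Since $H(U_S|U_{T\setminus S},X_0)\le H(U_S|U_{T\setminus S},V)$, strictness in (4) gives the hypothesis of Theorem 2(b). Let $\epsilon\to0$. $\blacksquare$

### B. Converse Proof

#### 1) High-level outline

We first replace each message $M_i$ by a fresh bin, which removes the codebooks from the problem. We then show that a fresh bin is either decodable or nearly useless. This leaves a memoryless problem with side information $U_T^n$, restricted to the event that the bins in $T$ are decodable. A change of measure reduces that problem to a single letter.

#### 2) Proof

**Step 1: Removing the codebooks.** Use the score $\mathbf 1\{d(X^n,y)\le D\}$ for $y\in\mathcal Y^n$. Let $B_1^*,\dots,B_L^*$ be fresh bins, generated independently given $X^n$. For fixed codebooks and fixed $f$, the tuple
$$O_i=(J,B_1^*,\dots,B_{i-1}^*,M_{i+1},\dots,M_L)$$
is the output of a channel from $X^n$, conditionally independent of $M_i$ and of $B_i^*$. It is therefore a helper for Encoder $i$.

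Apply Lemmas 1 and 4 with $Z=X$, $U=U_i$ and $r=0$, noting that $I(X;U_i)=I(X_i;U_i)$. They bound $|\operatorname{Val}(M_i,O_i)-\operatorname{Val}(B_i^*,O_i)|$ by a function of the $i$th codebook alone, whose mean is exponentially small. Summing over $i$ gives, for some $c>0$ and all large $n$,
$$\mathbb E_{\mathcal C}\,\pi_{\mathcal C}(R_0,D)\le\max_f\operatorname{Val}(J,B_1^*,\dots,B_L^*)+e^{-cn}.\tag{7}$$

**Step 2: Decoding or discarding each bin.** Fix $f$ and $\eta>0$, and let $J=f(X_0^n)$ under $\bar P$. For a tuple of sequences $u=(u_i)_{i\in[L]}$, define
$$\imath_T(u_T,j)=\ln\frac{\bar P(u_T|j)}{\prod_{i\in T}\bar P(u_i)},\qquad\imath_\emptyset=0.$$
Let $\tau(u,j)$ be a set $T$ that maximizes $\imath_T-n\sum_{i\in T}(R_i'-\eta)$. On the event $\tau=T$,
$$\imath_{T\cup S}-\imath_T\le n\sum_{i\in S}(R_i'-\eta)\quad\text{for }S\subseteq[L]\setminus T,\tag{8}$$
$$\imath_T-\imath_{T\setminus S}\ge n\sum_{i\in S}(R_i'-\eta)\quad\text{for }S\subseteq T.\tag{9}$$

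Let $E_{T,y}$ be the event $\{\tau=T,\ d(X^n,y)\le D\}$, and put
$$h_{T,j,y}(u)=\frac{\bar P[U_{[L]}^n=u,\ E_{T,y}\mid J=j]}{\prod_{i=1}^L\bar P(u_i)}.$$
Applying (2) to each bin gives
$$\operatorname{Val}(J,B_1^*,\dots,B_L^*)=\sum_j\bar P(j)\,\mathbb E\max_y\frac1{\prod_iN_i'}\sum_{m'}\sum_Th_{T,j,y}(W_{1,m_1'},\dots,W_{L,m_L'}),$$
where the words $W_{i,m}\sim\bar P_{U_i^n}$ are all independent. Move the maximum inside the sum over $T$, and then inside the average over $(m_i')_{i\in T}$. The value is at most
$$\sum_T\sum_{u_T,j}\bar P(u_T,j)\;\mathbb E\max_y\sum_{(m_i')_{i\notin T}}\xi_y\big((W_{i,m_i'})_{i\notin T}\big),\tag{10}$$
where
$$\xi_y(\cdot)=\frac{e^{-\imath_T(u_T,j)}\,h_{T,j,y}(u_T,\cdot)}{\prod_{i\notin T}N_i'}.$$
Pairs $(u_T,j)$ of probability zero contribute nothing and are omitted.

The innermost sum in (10) has mean $\bar P[E_{T,y}|u_T,j]$. For nonempty $S\subseteq[L]\setminus T$, the quantity in the second hypothesis of Lemma 2 equals
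$$\frac{e^{\imath_{T\cup S}-\imath_T}}{\prod_{i\in S}N_i'}\;\bar P[E_{T,y}\mid u_{T\cup S},j].$$
If the last probability is nonzero, then (8) holds, so this quantity is at most $e^{-n\eta}$. Lemma 2 now yields
$$\operatorname{Val}(J,B_1^*,\dots,B_L^*)\le3\sum_T\Big(\max_g\bar P\big[\tau=T,\ d(X^n,g(U_T^n,J))\le D\big]+(1+n\ln|\mathcal Y|)^Le^{-n\eta}\Big).\tag{11}$$
For $T=[L]$ the innermost sum is a constant, and the bound is immediate.

**Step 3: The memoryless problem.** In view of (7), (9) and (11), the following lemma completes the proof of Theorem 2(a).

**Lemma 5.** *Let $(R_0,D)\notin\mathcal R_T$. For all sufficiently small $\eta>0$, all large $n$, and all maps $f,g$, the event*
$$E=\{d(X^n,g(U_T^n,J))\le D\ \text{ and (9) holds}\}$$
*has $\bar P(E)\le e^{-n\eta}$.*

*Proof.* We extend the Wyner-Ziv argument of [18] to accommodate (9). The assertion becomes weaker as $\eta$ decreases. If it fails, then for every $\eta>0$ there are an $n\ge1/\eta$ and maps $f,g$ with $\bar P(E)>e^{-n\eta}$. Let $\tilde P=\bar P(\cdot|E)$, whose relative entropy with respect to $\bar P$ is at most $n\eta$. Unless indicated otherwise, entropies and expectations below are under $\tilde P$.

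Rename $Z=X_0$ and $W=U_T$, let $Y^n=g(W^n,J)$, and use the subscript $t$ for time. With $\nu$ uniform on $[n]$ and independent of everything else, define
$$V_t=(J,Z^{t-1},W_{t+1}^n),\qquad V=(\nu,V_\nu),\qquad(Z,W,Y)=(Z_\nu,W_\nu,Y_\nu).$$

*Entropy bounds.* For any subtuple $\Gamma$ of $(Z,W)$,
$$n\eta\ge D_{KL}(\tilde P_{\Gamma^n}\|\bar P_{\Gamma^n})=\big[nH(\Gamma)-H(\Gamma^n)\big]+nD_{KL}(\tilde P_\Gamma\|\bar P_\Gamma).$$
Both terms are nonnegative. Hence $D_{KL}(\tilde P_{ZW}\|\bar P_{ZW})\le\eta$, and any two subtuples satisfy
$$H(\Gamma_1^n|\Gamma_2^n)\ge nH(\Gamma_1|\Gamma_2)-n\eta.\tag{12}$$
Since $Y^n$ is a function of $(W^n,J)$, the chain rule gives
$$H(Z^n|W^n,J)\le nH(Z|W,V,Y)\le nH(Z|W,V).\tag{13}$$

Let $A$ be a subtuple of $W$, and put $V_t^A=(J,Z^{t-1},A_{t+1}^n)$. Sum the differences $H(Z^t,A_{t+1}^n|J)-H(Z^{t-1},A_t^n|J)$ over $t$. As $J$ is a function of $Z^n$, the result is
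$$H(Z^n|A^n,J)-H(A^n|Z^n)=\sum_t\big[H(Z_t|A_t,V_t^A)-H(A_t|Z_t,V_t^A)\big].$$
The right side is at least $nH(Z|A,V)-nH(A|Z)$. By (12),
$$H(Z^n|A^n,J)\ge nH(Z|A,V)-n\eta.\tag{14}$$

*Markov conditions.* We have $nH(W|Z,V)\ge\sum_tH(W_t|Z^n,W_{t+1}^n)=H(W^n|Z^n)$. Combining this with (12), and combining (13) with (14) for $A=W$, gives
$$I(W;V|Z)\le\eta,\qquad I(Z;Y|W,V)\le\eta.\tag{15}$$

*Rates.* Fix $S\subseteq T$, and write $A=U_{T\setminus S}$ and $C=U_S$. On $E$, inequality (9) reads
$$-\ln\bar P(C^n|A^n,J)\le\sum_{i\in S}\big[-\ln\bar P(U_i^n)-n(R_i'-\eta)\big].$$
Take expectations. Entropy is at most cross-entropy, so
$$H(C^n|A^n,J)\le n\tilde\rho(S),\qquad\tilde\rho(S)=\sum_{i\in S}\big(\mathbb E[-\ln\bar P(U_i)]-R_i'+\eta\big).$$
By (12)–(14),
$$\begin{aligned}n\tilde\rho(S)&\ge H(Z^n|A^n,J)+H(C^n|Z^n,A^n)-H(Z^n|W^n,J)\\&\ge n\big[H(Z|A,V)+H(C|Z,A,V)-H(Z|W,V)-2\eta\big]\\&=n\big[H(C|A,V)-2\eta\big].\end{aligned}\tag{16}$$
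Since $H(J)\le n(R_0+\eta)$, inequalities (12) and (13) also give
$$\begin{aligned}n\big[R_0+\eta+\tilde\rho(S)\big]&\ge H(J,C^n|A^n)\\&=H(C^n|A^n)+H(Z^n|W^n)-H(Z^n|W^n,J)\\&\ge n\big[H(C|A)+I(Z;V|W)-2\eta\big].\end{aligned}\tag{17}$$

*Distortion.* Define the single-letter measure $\bar d(Z,W,\cdot)=\mathbb E_{\bar P}[d(X,\cdot)\mid Z,W]$. For one component of $d$, let
$$\Xi=\sum_t\big[\bar d(Z_t,W_t,Y_t)-d(X_t,Y_t)\big],$$
where $X_t$ is the whole source tuple at time $t$. Under $\bar P$, given $(Z^n,W^n)$, the summands are independent and centered, each with range at most $d_{\max}$. By Hoeffding's lemma, Jensen's inequality and $\tilde P\le e^{n\eta}\bar P$,
$$\lambda\,\mathbb E\Xi\le n\eta+n\lambda^2d_{\max}^2/8\quad\text{for all }\lambda>0.$$
Optimizing over $\lambda$ gives
$$\mathbb E\,\bar d(Z,W,Y)\le D+d_{\max}\sqrt{\eta/2}.\tag{18}$$

*Passing to the limit.* Relations (15)–(18) involve only the law of $(Z,W,Y)$ and finitely many entropies conditioned on $V$. By the support lemma, all of these can be preserved with an alphabet for $V$ whose size does not depend on $n$ or $\eta$. Let $\eta\to0$ along a sequence on which the joint laws converge. In the limit, $(Z,W)\sim\bar P$ and $\tilde\rho=\rho$. The chains $V-Z-W$ and $Y-(W,V)-Z$ hold, as do (4), (5) and $\mathbb E\bar d\le D$.

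Finally, realize the channel from $(W,V)$ to $Y$ as $Y=\phi(W,V,\Psi)$, with $\Psi$ finite and independent of $(Z,W,V)$. Absorbing $\Psi$ into $V$ does not affect (4) or (5). Attach this $V$ to $\bar P$ through its conditional law given $Z=X_0$. The law of $(Z,W,V)$ is unchanged, and $\mathbb E\,d(X,\phi(W,V))=\mathbb E\bar d\le D$. Thus $(R_0,D)\in\mathcal R_T$, a contradiction. $\blacksquare$

### C. Achievability Proof

This is the Berger-Tung scheme with joint decoding. We give the argument because [1] treats only corner points.

Take $V$ and $\phi$ from Definition 1. Append to $V$ a variable that equals $X_0$ with a small probability $\alpha$ and is an erasure otherwise. The right side of (4) becomes
$$(1-\alpha)H(U_S|U_{T\setminus S},V)+\alpha H(U_S|U_{T\setminus S},X_0).$$
The second entropy is at most the first. By the hypothesis of part (b), (4) is now strict for every nonempty $S$ whose members all have positive virtual rate. For small $\alpha$, (5) holds strictly with $R_0+\epsilon/2$ in place of $R_0$. Write $U_0=V$ and $T_0=T\cup\{0\}$.

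**Encoder:** Encoder 0 is an independently drawn likelihood encoder for $\bar P_{X_0U_0}$, with rate $R_0+\epsilon$ and virtual rate $R_0'=\max\{0,I(X_0;U_0)-R_0-\epsilon/2\}$.

**Decoder:** The decoder searches the received bins indexed by $T_0$ for a unique choice of positions whose codewords are jointly typical. It applies $\phi$ to these codewords letter by letter.

**Analysis:** Average over all codebooks. The encoders then act as conditionally independent channels from $X_i^n$ to the selected bin and position. By Lemma 1 and (2), each can be replaced by the fresh-bin channel at a vanishing cost in total variation. The true codewords and the sources are then i.i.d. With probability tending to one, they are typical and give distortion at most $D+\epsilon$.

A choice of positions that is wrong exactly on $S\subseteq T_0$ exists only if $R_i'>0$ for all $i\in S$. It is typical with probability at most
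$$\exp\Big(-n\Big[\sum_{i\in S}H(U_i)-H(U_S|U_{T_0\setminus S})-o(1)\Big]\Big).$$
The union bound therefore vanishes provided that
$$\sum_{i\in S}R_i'<\sum_{i\in S}H(U_i)-H(U_S|U_{T_0\setminus S}).$$
For $0\notin S$, this is the strict form of (4). For $0\in S$, it is the strict form of (5) for $S\setminus\{0\}$, because $I(X_0;V)-I(U_T;V)=I(X_0;V|U_T)$. $\blacksquare$

*Remark 2.* Pairwise independent codewords suffice for soft covering, but not for Theorem 2(a). Let $X_0,X_1$ be uniform bits that differ with probability $p\in(0,1/2)$, let $U_1=X_1$, and require lossless recovery of $X_0\oplus X_1$. Take $R_1'$ just below $\ln2-h(p)$, where $h$ is the binary entropy.

For a random affine codebook, the bins are cosets of one linear code. Encoder 0 can send its own coset, as in [6], at a rate near $h(p)$. For independent codewords, Theorem 2 requires $R_0\ge R_1'+h(p)$, which is near $\ln2$.

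## V. Other Encoding Rules

The likelihood encoder randomizes its choice of codeword, and one may suspect that this is what defeats Encoder 0. We now take $L=1$ and keep the random codebook and its bins. Encoder 1 may select $(M_1,M_1')$ by any rule, designed jointly with Encoder 0 and the decoder.

Write $I=I(X_1;U_1)$. Call the selection *$\delta$-faithful* if
$$\Lambda\big(X_1^n,U_1^n(M_1,M_1')\big)\ge e^{n(I-\delta)}.$$
For large $n$, every selection of a jointly typical codeword with positive likelihood is $\delta$-faithful. When $R_1+R_1'>I$, the maximum-likelihood selection is $\delta$-faithful with probability tending to one.

**Theorem 3.** *Suppose that $I(X_1;U_1|X_0)>0$, that $0\le R_1'<I$, and that $(R_0,D)\notin\mathcal R_\emptyset\cup\mathcal R_{\{1\}}$. There is a $\delta>0$ such that, whenever $I\le R_1+R_1'\le I+\delta$ and $n$ is large,*
$$\mathbb E_{\mathcal C}\max\ \mathbb P\big[\text{the selection is }\delta\text{-faithful and }d(X^n,Y^n)\le D\,\big|\,\mathcal C\big]\le e^{-n\delta}.$$
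*The maximum is over the selection rule, Encoder 0 and the decoder.*

*Proof.* Let $\mathbf Q$ be the idealized distribution (1) for the pair $X=(X_0,X_1)$. Apply Lemma 4 with $Z=X_0$, $r=0$, and the score
$$s(z,u,y)=\bar P\big[d(X^n,y)\le D\,\big|\,X_0^n=z,\ U_1^n=u\big].$$
Since $I-I(X_0;U_1)=I(X_1;U_1|X_0)$, we may take
$$G=\min\{I-R_1',\ I(X_1;U_1|X_0)\}>0$$
for every $R_1\ge I-R_1'$. The value with a fresh bin is bounded by (11) and Lemma 5, neither of which involves $R_1$. Hence there is a $c_0>0$, independent of $R_1$, such that for large $n$
$$\mathbb E_{\mathcal C}\max\ \mathbf Q\big[d(X^n,Y^n)\le D\big]\le e^{-nc_0},\tag{19}$$
the maximum being over Encoder 0 and the decoder.

Under any selection rule, a $\delta$-faithful triple $(x,m,m')$ has probability at most $\bar P(x)$. By (1),
$$\bar P(x)\le NN'e^{-n(I-\delta)}\,\mathbf Q(x,m,m')\le4e^{2n\delta}\,\mathbf Q(x,m,m').$$
Combine this with (19), and take $\delta=c_0/4$. $\blacksquare$

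*Remark 3.* The hypothesis $I(X_1;U_1|X_0)>0$ cannot be removed. Let $X_0=X_1$ be a uniform bit, let the test channel be binary symmetric with crossover $p<1/2$, and take $R_1'=0$, $R_1>I$ and Hamming distortion $D\in(0,p)$.

If Encoder 1 deterministically selects the nearest codeword, Encoder 0 can repeat that computation and describe the error pattern at any rate above $h(p)-h(D)$. This threshold is strictly below the Wyner-Ziv rate [23]. If Encoder 1 is the likelihood encoder on the same codebook, Theorem 2 shows that the Wyner-Ziv rate is necessary, however small $R_1-I$ may be.

## VI. Conclusion

The averaging step in [1] gives up nothing in rate. For a typical i.i.d. codebook over finite alphabets, a second encoder designed for that codebook does no better than one drawn independently. With a single unrestricted encoder, the attainable region is, up to closure, the Berger-Tung region without time-sharing. The excess rate $R-I(X;U)$ also acquires an operational meaning. Under the conditions of Theorem 1(c), it is the exponent of the number of actions needed to separate the message from the output of the test channel.

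Two restrictions remain. Lemma 4 uses the finiteness of the source alphabet, so continuous sources require a further argument. Theorem 3 covers only codebook rates near $I(X_1;U_1)$. At higher rates, a selection rule can convey additional information through its choice of codeword, and the best response is not determined here.
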